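# A Short Convergence Proof for Distributed Learning with Obfuscated Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the POLAR-SGD algorithm of Gade and Vaidya, clients hide their stochastic gradients behind signed weights and additive masks before sending them to several parameter servers. We give a short proof that, with probability 1, all servers converge to one common minimizer. The proof covers the three variants of the algorithm and time-varying connected server graphs. It rests on a single inequality, in which the decrease produced by a consensus step absorbs the errors caused by disagreement in that round. The only probabilistic convergence theorem used is the one for $L^2$-bounded martingales. The argument also handles non-differentiable objectives and does not need monotone step sizes.

## I. Introduction

Gradients exchanged during distributed learning can expose the data from which they were computed. Gade and Vaidya [1] address this with POLAR-SGD, in which a client sends differently distorted gradients to different servers. Their main theorem says that the distortion costs nothing in final accuracy. The difficulty is that weights may be negative, and that they balance only across servers and over several steps. Meanwhile the servers hold different models and project them separately.

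The proof in [1] first shows that disagreement decays over time, and then feeds this estimate into a recursion for the squared distance to an optimum. In that recursion, consensus is used only as a step that does not increase the distance. We keep the amount by which consensus *decreases* it. If the iterates of a round have diameter $r$ and the step size is $\alpha$, the decrease is at least a constant times $r^2$, up to an $O(\alpha^2)$ term. The errors from disagreement are $O(\alpha r)$, so they are absorbed at a cost of $O(\alpha^2)$. No separate decay estimate is needed.

*Related Work:* The only earlier proof of the theorem that we know is in [1]. It builds on a deterministic precursor [2] and on the analysis of Ram, Nedić and Veeravalli [3], and it uses transition matrix bounds [4] and the Robbins–Siegmund theorem [5]. A recent analysis of the unobfuscated method on a fixed graph uses a spectral contraction in place of transition matrices, but still solves a separate disagreement recursion [6, Lemma 3.1].

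Our ingredients have precedents. The potential function is the one in [1]–[3]. The decrease of variance under doubly stochastic averaging was quantified by Nedić, Olshevsky, Ozdaglar and Tsitsiklis [7], and Lemma 2 is a crude version of their estimate. Srivastava and Nedić [8] keep a negative disagreement term in their analysis of a scheme with noisy links. Treating the noise path by path, through one vector series and one scalar series, follows Atchadé, Fort and Moulines [9, Lemma 1 and Theorem 2]. The closing subsequence step is the classical quasi-Fejér argument [10]. We prove what we need of each of these.

*Contributions:*

- *Simpler proof:* We combine these ideas so that agreement and optimality follow from one telescoping sum, with no case distinction among the variants.
- *Full strength:* We obtain both correctness theorems of [1], with convergence of every iterate to a single optimal point.

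The privacy claim of [1] is a separate matter and is not treated here.

## II. Problem Formulation

### A. System Architecture

There are $C$ clients, indexed by $h$, and $S$ servers, indexed by $I$ and $J$. Execution is synchronous. Round $k=1,2,\dots$ consists of $\Delta$ gradient steps followed by one consensus step. Server $J$ holds the model $x^J_{i,k}$ after $i$ gradient steps of round $k$.

### B. Learning Problem

Let $\mathcal X\subset\mathbb R^D$ be nonempty, convex and compact. Client $h$ owns a convex function $f_h$ on $\mathcal X$.

**Problem 1.** *Minimize $f=\sum_{h=1}^C f_h$ over $\mathcal X$.*

### C. Notation

We write $f^*$ for the optimal value, $\mathcal X^*$ for the set of minimizers, $R$ for the diameter of $\mathcal X$, and $\mathcal P_{\mathcal X}$ for Euclidean projection. Sums over $i$ run from $0$ to $\Delta-1$.

## III. Algorithm

### A. POLAR-SGD

The servers start at arbitrary points of $\mathcal X$. At time $\{i,k\}$, client $h$ computes a stochastic gradient $\hat s^{J,h}_{i,k}$ of $f_h$ at a query point $u^{J,h}_{i,k}$, and sends server $J$ the vector

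$$g^{J,h}_{i,k}=W_{i,k}[J,h]\,\hat s^{J,h}_{i,k}+d^{J,h}_{i,k}.$$

Both $W$ and $d$ are zero on an unused link. With $v^J_{i,k}=\sum_h g^{J,h}_{i,k}$, the servers perform

$$x^J_{i+1,k}=\mathcal P_{\mathcal X}\big[x^J_{i,k}-\alpha_k v^J_{i,k}\big],\qquad x^J_{0,k+1}=\sum_I B_k[J,I]\,x^I_{\Delta,k}.$$

The step sizes are deterministic and positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. The perturbations obey the Symmetric Learning and Bounded Update Conditions of [1].

**Assumption 1 (SLC).** *There is a constant $M>0$ such that $\sum_{i,J}W_{i,k}[J,h]=M$ for all $h,k$. Moreover, $\sum_J d^{J,h}_{i,k}=0$ for all $h,i,k$.*

**Assumption 2 (BUC).** *There are constants $\bar M,Y$ such that $\sum_{i,J}|W_{i,k}[J,h]|\le\bar M$ and $\|d^{J,h}_{i,k}\|\le Y$ for all indices.*

The next two assumptions spell out the setting of the analysis in [1, Section V-A and Appendix].

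**Assumption 3 (Consensus).** *Each $B_k$ is doubly stochastic with positive diagonal, and its positive entries are at least a constant $\rho>0$. For each $k$, the graph joining $I$ and $J$ whenever $B_k[J,I]>0$ is connected.*

Secure exact averaging on a complete graph is the case $B_k[J,I]=1/S$.

Let $\mathcal F_{i,k}$ be the history just before the samples at time $\{i,k\}$ are drawn. These $\sigma$-algebras increase with time. All earlier samples, and the current models, query points and weights $W_{i,k}$, are $\mathcal F_{i,k}$-measurable.

**Assumption 4 (Sampling).** *The stochastic gradients satisfy $\|\hat s^{J,h}_{i,k}\|\le L$. Their conditional mean $s^{J,h}_{i,k}=\mathbb E[\hat s^{J,h}_{i,k}\mid\mathcal F_{i,k}]$ is the gradient of $f_h$ at $u^{J,h}_{i,k}$, or a subgradient there in the non-differentiable case.*

Thus the weights may be random and may depend on the whole past.

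### B. POLAR-SGD Variants

1. *Basic:* the query point is $u^{J,h}_{i,k}=x^J_{i,k}$.
2. *Minimum-wait:* it is whichever current server model reaches client $h$ first.
3. *Client-averaged:* it is the mean of the current models downloaded by client $h$.

In the last two variants a client computes one stochastic gradient per step, so $u$, $\hat s$ and $s$ do not depend on $J$. In every variant, the query point is a convex combination of current server models.

## IV. Main Results

The following are Theorems 1 and 2 of [1], without the requirement that $\alpha_k$ be non-increasing.

**Theorem 1 (Correctness).** *Let Assumptions 1–4 hold. Suppose that each $f_h$ is convex, and that $\nabla f_h$ is bounded by $L$ and $N$-Lipschitz on $\mathcal X$. Then for each of the three variants, with probability 1, there is a point $x^*\in\mathcal X^*$ such that*

$$\lim_{k\to\infty}x^J_{i,k}=x^*\qquad\text{for all } J \text{ and all } 0\le i\le\Delta.$$

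Smoothness is unnecessary if the weights balance at every step and each client uses a single query point.

**Theorem 2.** *Let Assumptions 1–4 hold, with $\sum_J W_{i,k}[J,h]=M/\Delta$ for all $h,i,k$. Suppose that each $f_h$ is convex, with subgradients bounded by $L$ on $\mathcal X$. Then the conclusion of Theorem 1 holds for the minimum-wait and client-averaged variants.*

The per-step total is called $M$ in [1, Theorem 2]. We keep $M$ for the total over a round.

## V. Analysis and Discussion

### A. Convergence Analysis

We quote one result, the convergence theorem for $L^2$-bounded martingales [11, Section 12.1].

**Lemma 1.** *Let $(\mathcal G_k)$ be a filtration, and let $\zeta_k$ be real, $\mathcal G_{k+1}$-measurable random variables. If $\mathbb E[\zeta_k\mid\mathcal G_k]=0$ and $\sum_k\mathbb E\zeta_k^2<\infty$, then $\sum_k\zeta_k$ converges almost surely.*

The reference point for round $k$ is the first server's model, $z_k=x^1_{0,k}$. The potential, the diameter of the round, and its sampling noise are

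$$
\begin{aligned}
V_k(y)&=\sum_J\|x^J_{0,k}-y\|^2,\\
r_k&=\operatorname{diam}\{x^J_{i,k}:1\le J\le S,\ 0\le i\le\Delta\},\\
e_k&=\sum_{i,J,h}W_{i,k}[J,h]\,\big(\hat s^{J,h}_{i,k}-s^{J,h}_{i,k}\big).
\end{aligned}
$$

*Consensus Lemma:* A round with a large diameter ends with a large drop in potential.

**Lemma 2.** *Under Assumptions 2–4 there is a constant $c>0$ such that, for all $k$ and $y$,*

$$V_{k+1}(y)\le\sum_J\|x^J_{\Delta,k}-y\|^2-2c\,r_k^2+\alpha_k^2 .$$

*Iterate Lemma:* Half of that drop covers the errors made during the gradient steps.

**Lemma 3.** *Under the hypotheses of Theorem 1 there is a constant $K$ such that, for all $k$ and all $y\in\mathcal X$,*

$$V_{k+1}(y)+c\,r_k^2+2M\alpha_k\big(f(z_k)-f(y)\big)\le V_k(y)+\varepsilon_k(y),\tag{1}$$

*where $\varepsilon_k(y)=K\alpha_k^2-2\alpha_k\langle e_k,z_k-y\rangle$.*

Both lemmas hold path by path. Lemma 1 makes $\sum_k\varepsilon_k(y)$ converge, and summing (1) then gives agreement and optimality together. The complete proofs are in the Appendix.

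### B. Comparison with Earlier Proofs

| Task | Proof in [1] | Present proof |
|---|---|---|
| Control disagreement | Matrix products, a cited mixing bound, an unrolled recursion, a cited convolution lemma | A variance identity within one round |
| Handle local steps | Unrolled updates with projection errors | The diameter $r_k$ |
| Cover the variants | Three estimates | One convex hull observation |
| Pass to the limit | Robbins–Siegmund theorem with a multiplicative error | Lemma 1 and a telescoping sum |

One could also shorten [1] by using a spectral contraction as in [6]. Under Assumption 3 this needs a contraction factor uniform in $k$, and the derivation of such a factor in [7] already contains the work of Lemma 2. A second recursion would then remain to be solved.

The last row of the table saves a further step. The Robbins–Siegmund theorem applies to one fixed minimizer at a time, while the limit point is random, so that route needs an additional argument with a countable dense set of minimizers. Since $\varepsilon_k(y)$ is affine in $y$, a single event of probability 1 serves for all $y$ here.

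### C. Assumptions and Extensions

Two conventions are implicit in [1]. The positive diagonal of $B_k$ is a hypothesis of the mixing bound quoted there [4, Assumption 1]. That a weight does not depend on the sample it multiplies is used there when $W$ is taken out of a conditional expectation. The theorem fails if either convention is simply dropped. In both examples below, $\mathcal X=[-1,1]$, $S=2$ and $d=0$.

**Remark 1.** Take the basic variant with $\Delta=1$, exact gradients, $f_1=(x-1)^2$ and $f_2=(x+1)^2$. Start the servers at $1$ and $-1$, and let $B_k$ swap their models. Each client gives weight 1 to the server holding its own minimizer and weight 0 to the other. The models stay in $\{-1,1\}$, although $\mathcal X^*=\{0\}$.

**Remark 2.** Take $\Delta=2$ and one client with $f=x^2/2$. Both servers start at the same point and receive identical messages. Let $\hat s_{i,k}=x_{i,k}+\xi_{i,k}$, with independent fair signs $\xi_{i,k}$. The weights $W_{0,k}=\xi_{0,k}$ and $W_{1,k}=1-\xi_{0,k}$ satisfy SLC and BUC. If the iterates tend to $0$, the projection is eventually inactive and

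$$x_{0,k+1}-x_{0,k}=-\alpha_k\big(1+(1-\xi_{0,k})\xi_{1,k}+o(1)\big).$$

By Lemma 1, these increments sum to $-\infty$ outside a null set, which is impossible in $\mathcal X$. Hence convergence to the optimum has probability 0.

The coordinate-wise weights suggested in [1] need no new argument. Read $W_{i,k}[J,h]$ as a diagonal matrix, with SLC and BUC holding in each coordinate. Then $\sum_{i,J}W_{i,k}[J,h]$ is $M$ times the identity and $\sum_{i,J}\|W_{i,k}[J,h]\|\le D\bar M$. The proof of Theorem 1 applies with $D\bar M$ in place of $\bar M$.

## VI. Conclusion

The correctness of POLAR-SGD follows from an inequality for a single round. SLC makes the total update point along the gradient of $f$, up to sampling noise and an error proportional to the diameter of the round. Consensus absorbs that error, and the noise forms a convergent series.

## VII. Appendix

All iterates lie in the convex set $\mathcal X$. By Assumptions 2 and 4, $\|v^J_{i,k}\|\le G:=C(\bar ML+Y)$. When working within one round, we drop the index $k$ from everything except $V$.

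### A. Proof of Consensus Lemma (Lemma 2)

*Proof.* Write $a^I=x^I_\Delta$ and $b^J=\sum_I B[J,I]a^I$ for the models before and after consensus. Since $b^J$ is a weighted mean,

$$\sum_I B[J,I]\,\|a^I-y\|^2=\|b^J-y\|^2+\sum_I B[J,I]\,\|a^I-b^J\|^2 .$$

The columns of $B$ sum to 1, so summing over $J$ gives

$$\sum_I\|a^I-y\|^2=V_{k+1}(y)+Q,\qquad Q:=\sum_{J,I}B[J,I]\,\|a^I-b^J\|^2.\tag{2}$$

If $B[J,I]>0$, then both $B[J,I]$ and $B[J,J]$ are at least $\rho$, so both $a^I$ and $a^J$ lie within $\sqrt{Q/\rho}$ of $b^J$. By connectivity, any two of the points $a^I$ are therefore within $2S\sqrt{Q/\rho}$ of each other.

Projection is non-expansive, so a gradient step moves a model by at most $G\alpha$. Hence each $x^J_i$ is within $\Delta G\alpha$ of $a^J$, and

$$r\le 2S\sqrt{Q/\rho}+2\Delta G\alpha .$$

By Cauchy–Schwarz, $2c\,r^2\le Q+\alpha^2$ with $c=\big(8S^2/\rho+8\Delta^2G^2\big)^{-1}$. Substituting in (2) proves the lemma. □

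### B. Proof of Iterate Lemma (Lemma 3)

*Proof.* Non-expansiveness and $\|x^J_i-z\|\le r$ give

$$
\begin{aligned}
\|x^J_{i+1}-y\|^2&\le\|x^J_i-y-\alpha v^J_i\|^2\\
&\le\|x^J_i-y\|^2-2\alpha\langle v^J_i,z-y\rangle+2G\alpha r+G^2\alpha^2 .
\end{aligned}
\tag{3}
$$

The additive masks cancel by SLC, so

$$\sum_{i,J}v^J_i=p+e,\qquad p:=\sum_{i,J,h}W_i[J,h]\,s^{J,h}_i .$$

Every query point is a convex combination of iterates of the round, and so lies within $r$ of $z$. Thus $\|s^{J,h}_i-\nabla f_h(z)\|\le Nr$. By SLC and BUC,

$$\|p-M\nabla f(z)\|=\Big\|\sum_{i,J,h}W_i[J,h]\big(s^{J,h}_i-\nabla f_h(z)\big)\Big\|\le C\bar MNr .$$

Convexity of $f$ and $\|z-y\|\le R$ now yield, with $\kappa=C\bar MNR$,

$$\langle p,z-y\rangle\ge M\big(f(z)-f(y)\big)-\kappa r.\tag{4}$$

Sum (3) over $i$ and $J$, and apply (4) and Lemma 2. With $H=S\Delta G+\kappa$,

$$
\begin{aligned}
V_{k+1}(y)\le{}&V_k(y)-2M\alpha\big(f(z)-f(y)\big)-2\alpha\langle e,z-y\rangle\\
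&-2c\,r^2+2H\alpha r+(1+S\Delta G^2)\alpha^2 .
\end{aligned}
$$

Since $2H\alpha r\le c\,r^2+H^2\alpha^2/c$, inequality (1) holds with $K=1+S\Delta G^2+H^2/c$. □

### C. Proof of Theorem 1

*Proof.* The vector $e_k$ is $\mathcal F_{0,k+1}$-measurable and has norm at most $2C\bar ML$. Each of its terms has conditional mean zero given the corresponding $\mathcal F_{i,k}$, so $\mathbb E[e_k\mid\mathcal F_{0,k}]=0$. The point $z_k$ is bounded and $\mathcal F_{0,k}$-measurable. Since $\sum_k\alpha_k^2<\infty$, Lemma 1 shows that $\sum_k\alpha_k\langle e_k,z_k\rangle$ and the $D$ coordinates of $\sum_k\alpha_ke_k$ converge almost surely. Fix an outcome on which they do. Then $\sum_k\varepsilon_k(y)$ converges for every $y$.

The set $\mathcal X^*$ is nonempty, because $f$ is continuous and $\mathcal X$ is compact. Summing (1) with any $y\in\mathcal X^*$ gives

$$\sum_k\Big(c\,r_k^2+2M\alpha_k\big(f(z_k)-f^*\big)\Big)\le V_1(y)+\sum_k\varepsilon_k(y)<\infty .$$

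All terms on the left are non-negative. Hence $r_k\to0$ and, as $\sum_k\alpha_k=\infty$, also $\liminf_k f(z_k)=f^*$. By compactness and continuity, a subsequence $z_m$ converges to some $x^*\in\mathcal X^*$. Along it,

$$V_m(x^*)\le S\big(\|z_m-x^*\|+r_m\big)^2\to0 .$$

Now sum (1) from $m$ onward with $y=x^*$, discarding the non-negative terms:

$$\limsup_{n\to\infty}V_n(x^*)\le V_m(x^*)+\sum_{k\ge m}\varepsilon_k(x^*).$$

The right side tends to $0$ along the subsequence. So $V_n(x^*)\to0$, and in particular $z_n\to x^*$. Since $\|x^J_{i,n}-z_n\|\le r_n\to0$, all the iterates converge to $x^*$. □

### D. Non-Differentiable Objective Functions (Theorem 2)

*Proof.* Bounded subgradients make each $f_h$ $L$-Lipschitz, so $f$ is continuous. Apart from continuity, smoothness was used only to obtain (4). It therefore suffices to prove (4) with some constant $\kappa$.

In the two variants considered, $u^h_i$ and $s^h_i$ do not depend on $J$, so $p=\frac M\Delta\sum_{i,h}s^h_i$. The subgradient inequality and $\|u^h_i-z\|\le r$ give

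$$\langle s^h_i,z-y\rangle\ge f_h(u^h_i)-f_h(y)-Lr\ge f_h(z)-f_h(y)-2Lr .$$

Summing over $i,h$ and multiplying by $M/\Delta$ gives (4) with $\kappa=2MCL$. □
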